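\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\e}{\varepsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{Monotone Orders for Optimally Exact Confidence Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Preliminaries}

We study lower confidence bounds on the mean of a distribution with known support $S=\{S_0<\dots<S_d\}$, based on $n$ i.i.d.\ observations. The support has $m=d+1\ge3$ points, which need not be equally spaced. We shift it so that $S_0=0$, and we fix a level $\alpha\in(0,1)$.

Every total order on the samples has a conditionally optimal bound \cite{buehler,lmb}, but no order is uniformly best \cite{lmb}. Bissias \cite{bissias} identifies the monotone orders that are extremal at homogeneous samples and approximates the bounds of several particular orders. This leaves open how good the bound of a well-chosen order can be, and in particular how much conservatism is forced by the discreteness of the data.

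We determine the exact rate. Uniformly on compact sets of distributions with full support, the following hold.
\begin{itemize}
\item There is a monotone order whose conditionally optimal bound has coverage between $1-\alpha$ and $1-\alpha+O(n^{-(m-1)/2})$ (Theorem~\ref{thm:main}). No monotone bound attains a better rate on any open set (Theorem~\ref{thm:lower}).
\item The same bound is uniformly most accurate up to $O(1/n)$ in probability. Its expected shortfall is within $O(n^{-3/2})$ of that of every valid bound, even a randomized one tuned to the true distribution (Theorem~\ref{thm:accurate}).
\item Gaffke's bound has excess coverage of order at least $n^{-1/2}$ for every $m$, and its expected shortfall exceeds ours by order at least $1/n$ (Proposition~\ref{prop:gaffke}).
\end{itemize}
Our bound is nonrandomized, ignores the order of the observations, and is valid for every distribution on $S$. On a five-point scale its excess coverage is $O(n^{-2})$. Section~\ref{sec:other} treats several samples and nonlinear parameters. For a difference of two proportions the optimal rate is $1/n$. All of these rates are asymptotic, and we make no claim about the size of the constants or about running time.

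For a binomial proportion, coverage oscillates at order $n^{-1/2}$ \cite{bcd}. The known remedies randomize \cite{stevens}, use the order in which the observations arrived \cite{korn,dh14,thulin}, or give up validity \cite{ag}. For several lattice samples, Decrouez and Hall \cite{dh13} show that the oscillating term can be of smaller order, depending on the arithmetic of the sample sizes. Lloyd \cite{lloyd} discusses numerical evidence that a good ordering brings a discrete test very close to exact. For the mean, the leading valid procedure is Gaffke's \cite{gaffke,vt,abraham}, which is conditionally optimal on the half-line \cite{blm} and first-order efficient \cite{ming}. We know of no earlier determination of the optimal rate when $m\ge3$.

\subsection{Counts and orders}

We identify a sample with the vector $k\in\Z^d$ in which $k_j$ counts the observations that are at least $S_j$. The finite set of these vectors is $\Omega$, and $K$ denotes the random sample. The order statistics of one sample are all at most those of another exactly when $k\le k'$ coordinatewise.

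We identify a distribution with the vector $\theta$ given by $\theta_j=P[X\ge S_j]$. Let $\Theta\subset\R^d$ be the open set of distributions with full support, $\overline\Theta$ its closure, and $\Theta_\delta$ the set of distributions whose masses are all at least $\delta$. Put $g_j=S_j-S_{j-1}$ and $g_*=\min_jg_j$. The mean is $\mu(\theta)=\ip g\theta$, and $\sigma(\theta)$ denotes the standard deviation. Thus $\mu(k/n)$ and $\sigma(k/n)$ are the sample mean and the sample standard deviation.

\begin{definition}
A \emph{bound} is a function $B:\Omega\to[-\infty,\infty]$. Its \emph{error probability} is $\err_B(\theta)=P_\theta[B(K)>\mu(\theta)]$. It is \emph{valid} if $\err_B\le\alpha$ on $\overline\Theta$, and then $\alpha-\err_B$ is its \emph{excess coverage}. It is \emph{monotone} if $k\le k'$ implies $B(k)\le B(k')$.
\end{definition}

\begin{definition}
A total order $T$ on $\Omega$ is \emph{monotone} if $k\le k'$ implies $k\le_Tk'$. A bound is \emph{consistent} with $T$ if it is nondecreasing along $T$. With $\Omega(k,T)=\{k':k\le_Tk'\}$, the \emph{conditionally optimal bound} for $T$ is
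\[
B_T^*(k)=\inf\{\mu(\theta):\theta\in\overline\Theta,\ P_\theta[\Omega(k,T)]>\alpha\}.
\]
\end{definition}

\begin{proposition}[Buehler \cite{buehler}; see \cite{lmb,blm}]\label{prop:buehler}
The bound $B_T^*$ is valid and consistent with $T$. Every valid bound $B$ consistent with $T$ satisfies $B\le B_T^*$.
\end{proposition}

We write $\e=n^{-1/2}$ and $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ and $\varphi$ are the standard normal distribution function and density. The letters $C$ and $c$ denote positive constants that may change from line to line. Unless stated otherwise, estimates are uniform for $\theta$ in compact subsets of $\Theta$.

We use the local expansion proved in Lemma~\ref{lem:local} of the appendix. It provides a function $w_{\e,\theta}(y)$, a Gaussian density $\varphi_\theta(y)$ times a polynomial in $(\e,y)$, with $w_{0,\theta}=\varphi_\theta$ and
\begin{equation}\label{eq:local}
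\sum_{k\in\Z^d}\bigl|P_\theta[k]-\e^dw_{\e,\theta}(\e(k-n\theta))\bigr|=O(\e^m).
\end{equation}

\section{A Limit on Exactness}

The error probability jumps whenever the mean crosses a value of the bound. As in the binomial case, this limits how exact a bound can be.

\begin{theorem}\label{thm:lower}
Let $U\subseteq\Theta$ be nonempty and open. There is $c>0$ such that, for all large $n$, every monotone bound $B$ satisfies
\[
\sup_{\theta\in U}|\err_B(\theta)-\alpha|\ge c\,n^{-d/2}.
\]
The same holds without monotonicity for all bounds that satisfy
\begin{equation}\label{eq:power}
P_{\theta_0}[B>\mu(\theta_0)-A\e]\ge\alpha+\gamma
\end{equation}
for some fixed $\theta_0\in U$ and $A,\gamma>0$, on which $c$ may then depend.
\end{theorem}

\begin{proof}
Assume \eqref{eq:power}. We may suppose that $\err_B(\theta_0)\le\alpha+\gamma/2$, since otherwise we are done. Then $\mu(\theta_0)-A\e<B\le\mu(\theta_0)$ with probability at least $\gamma/2$. By Chebyshev's inequality, some $k$ in this event has $|k-n\theta_0|\le C\sqrt n$. Move $\theta_0$ by $O(\e)$ to a point $\theta_1\in U$ with $\mu(\theta_1)=B(k)$. As $\theta\to\theta_1$ with $\mu(\theta)<\mu(\theta_1)$,
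\[
\err_B(\theta)\to P_{\theta_1}[B\ge\mu(\theta_1)]\ge\err_B(\theta_1)+P_{\theta_1}[k].
\]
Lemma~\ref{lem:local} gives $P_{\theta_1}[k]\ge c\e^d$, and the conclusion follows.

Now let $B$ be monotone and fix $\theta_0\in U$. We may suppose that $\err_B\ge\alpha/2$ on $U$. Choose $A_0$ so that $P_\theta[|K-n\theta|_\infty>A_0\sqrt n]<\min(\alpha,1-\alpha)/2$ for all $\theta$ and $n$. For large $n$ the point $\theta'=\theta_0-2A_0\e\one$ lies in $U$, so some $k\le n\theta'+A_0\sqrt n\,\one$ has $B(k)>\mu(\theta')$. Under $\theta_0$ we have $K\ge k$ with probability at least $(1+\alpha)/2$. Hence \eqref{eq:power} holds with $A=2A_0S_d$ and $\gamma=(1-\alpha)/2$.
\end{proof}

So the best we can hope for is an excess coverage comparable to the probability of a single typical sample. We reach it in two steps. Section~\ref{sec:smooth} builds a nearly exact randomized score, every realization of which is monotone. Section~\ref{sec:round} selects one realization that is almost as good for all distributions at once.

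\section{Smoothing}\label{sec:smooth}

\subsection{Noise that preserves monotonicity}

For $a>0$, let $\beta_a$ be the density of a sum of $m$ independent uniform variables on $[0,a]$. The first lemma is a classical property of B-splines \cite{schoenberg}.

\begin{lemma}\label{lem:spline}
For every polynomial $Q$ of degree less than $m$ and all $x,u\in\R$,
\[
a\sum_{j\in\Z}Q(u+ja)\,\beta_a(x-u-ja)=(Q*\beta_a)(x).
\]
\end{lemma}

\begin{proof}
The left side is continuous and $a$-periodic in $u$, and its average is the right side. Its other Fourier coefficients vanish, because the Fourier transform of $\beta_a$ has a zero of order $m$ at each nonzero multiple of $2\pi/a$.
\end{proof}

\begin{lemma}\label{lem:basis}
There is a basis $v_1,\dots,v_d$ of $\Z^d$ such that either
\begin{enumerate}
\item[(I)] $|\ip g{v_i}|\le g_*/(2md)$ for all $i$, or
\item[(II)] $h:=\ip g{v_1}\in(0,g_*]$ and $\ip g{v_i}=0$ for $i\ge2$.
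\end{enumerate}
\end{lemma}

\begin{proof}
Adding an integer multiple of one basis vector to another gives a basis. If the $g_j$ are commensurable, Euclid's algorithm therefore yields (II). Otherwise two of them have an irrational ratio. Euclid's algorithm makes these two values nonzero and arbitrarily small, and we reduce the other values modulo one of them.
\end{proof}

Adding spline noise to each count would hide the lattice, but it would also move the sample sum by several steps and destroy monotonicity. The next lemma avoids this. Here $e_1,\dots,e_d$ is the standard basis.

\begin{lemma}\label{lem:noise}
There are $R>0$, a compactly supported probability density $\rho$ on $\R^d$, and probability densities $\rho_k$, $k\in\Z^d$, each supported within distance $R$ of $k$, such that
\begin{enumerate}
\item[(a)] $\sum_kQ(k)\rho_k=Q*\rho$ for every polynomial $Q$ of degree less than $m$;
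\item[(b)] $\ip g{x'-x}\ge g_*/2$ whenever $x\in\operatorname{supp}\rho_k$ and $x'\in\operatorname{supp}\rho_{k+e_j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use coordinates in the basis of Lemma~\ref{lem:basis} and write $k=\sum_i\tilde k_iv_i$. All the variables $\xi_i$ below are independent. It is enough to check (a) for monomials.

In case (I), let $\rho_k$ be the density of $k+\sum_i\xi_iv_i$ with $\xi_i\sim\beta_1$. Lemma~\ref{lem:spline} in each coordinate gives (a). The values of $\ip g{\sum_i\xi_iv_i}$ lie in an interval of length at most $g_*/2$, which gives (b).

In case (II), we replace most of the noise along $v_1$ by a slow periodic displacement. Put $q=2(m+1)$. A variable with density $\beta_1$ has the law of $I/q+\xi_1$, where $\xi_1\sim\beta_{1/q}$ and $I$ is an independent sum of $m$ uniform variables on $\{0,\dots,q-1\}$. Write $P[I=i]=N_i/q^m$, where $N_i$ is a positive integer for $0\le i\le m(q-1)$. Let $H\ge1$ be an integer that bounds the absolute values of the $v_2$-coordinates of $e_1,\dots,e_d$.

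Define $D:\Z\to\Z$, of period $p=2Hq^m$, as follows. It runs up through $0,1,\dots,m(q-1)$, staying at each $i$ for $HN_i$ steps, and then runs down through the same values in the same way. Over one period $D$ has the distribution of $I$. Over any $H$ steps it changes by at most one. Let $\rho_k$ be the density of
\[
k+\bigl(D(\tilde k_2)/q+\xi_1\bigr)v_1+\sum_{i\ge2}\xi_iv_i,
\qquad \xi_1\sim\beta_{1/q},\quad\xi_2\sim\beta_p,\quad\xi_i\sim\beta_1\ (i\ge3).
\]
For $x,x'$ as in (b), we have $\ip g{x'-x}\ge g_j-h(1+m)/q\ge g_*/2$.

To prove (a), let $Q=\prod_iQ_i(\tilde k_i)$. First sum over $\tilde k_2$ in one residue class $u$ modulo $p$. On that class $D$ is constant, and Lemma~\ref{lem:spline} produces the factor $p^{-1}(Q_2*\beta_p)(\tilde x_2)$, which does not depend on $u$. Next sum over $u$, using
\[
p^{-1}\sum_{u\bmod p}\beta_{1/q}(\,\cdot-D(u)/q)=\beta_1 .
\]
Lemma~\ref{lem:spline} in the remaining coordinates gives (a), with $\rho=\beta_1\otimes\beta_p\otimes\beta_1\otimes\dots\otimes\beta_1$.
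\end{proof}

\subsection{A randomized score}

\begin{definition}\label{def:score}
A \emph{correction} is a function $b=\sum_{j=0}^d\e^jb_j$, where each $b_j$ is smooth on $\R^d$, constant outside a compact set, and independent of $n$. Given a correction, put
\[
f(x)=\ip gx-\sqrt n\,b(x/n),\qquad a=g_*/(16m).
\]
The \emph{score} $\tau$ of $k\in\Z^d$ is drawn in three steps.
\begin{enumerate}
\item Draw $Z$ from $\rho_k$.
\item Draw an integer $J$ with $P[J=j\mid Z]=a\beta_a(ja-f(Z))$. These probabilities sum to one by Lemma~\ref{lem:spline}.
\item Set $\tau=aJ+\xi$, where $\xi\sim\beta_a$ is independent.
\end{enumerate}
Let $p_{kj}=P[J=j\mid k]$. A number is \emph{allowed} for $k$ if it lies in $[ja,(j+m)a]$ for some $j$ with $p_{kj}>0$.
\end{definition}

The last two steps ensure that all samples with the same $J$ have the same conditional score distribution. This is what makes the rounding in Section~\ref{sec:round} possible.

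\begin{lemma}\label{lem:allowed}
There is a constant $R_1$, depending only on $S$, with the following property. For each correction and all large $n$, if $t$ is allowed for $k$ and $t'$ is allowed for $k'$, then $|t-f(k)|\le R_1$, and $t<t'$ whenever $k\le k'$ and $k\ne k'$.
\end{lemma}

\begin{proof}
An allowed $t$ satisfies $0\le t-f(x)\le2ma=g_*/8$ for some $x\in\operatorname{supp}\rho_k$. Also $\nabla f=g+O(\e)$ everywhere. This gives the first claim with $R_1=R(|g|+1)+g_*$. For $k'=k+e_j$, Lemma~\ref{lem:noise}(b) gives $t'-t\ge g_*/2-O(\e)-g_*/8>0$. The general case follows along a chain of unit steps in $\Z^d$.
\end{proof}

Put $\tilde w_{\e,\theta}(y)=\int w_{\e,\theta}(y-\e v)\rho(v)\,dv$ and $\tilde\beta=\beta_a*\beta_a$. Treating $\e$ as a real parameter, define
\[
G_b(\e,\theta,s)=\iint\tilde w_{\e,\theta}(y)\,\tilde\beta(u)\,
\one\{\ip gy-b(\theta+\e y)+\e u>s\}\,dy\,du .
\]

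\begin{lemma}\label{lem:G}
Fix a correction $b$.
\begin{enumerate}
\item[(a)] $G_b$ is smooth in $(\e,\theta,s)$ near $\e=0$, and
\[
G_b(0,\theta,s)=1-\Phi\bigl((b_0(\theta)+s)/\sigma(\theta)\bigr).
\]
\item[(b)] Uniformly in $s\in\R$, $P_\theta[\tau>n\mu(\theta)+s\sqrt n]=G_b(\e,\theta,s)+O(\e^m)$.
\item[(c)] If $b\ge b'$ on a ball of fixed radius about $\theta$, then $G_b(\e,\theta,s)\le G_{b'}(\e,\theta,s)+O(\e^m)$. The implied constant does not depend on $s$ or on the corrections $b,b'$.
\end{enumerate}
\end{lemma}

\begin{proof}
For small $|\e|$, the function $\ip gy-b(\theta+\e y)$ has $y_1$-derivative between $g_1/2$ and $2g_1$, so we can use it as a coordinate in place of $y_1$. This change of variables and its inverse are Lipschitz, and all their derivatives, including those in $(\e,\theta)$, grow at most polynomially. The image of $\tilde w_{\e,\theta}(y)\,dy$ under the function therefore has a density $\psi_{\e,\theta}$ in the Schwartz space, depending smoothly on $(\e,\theta)$. Since
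\[
G_b=\int\tilde\beta(u)\int_{s-\e u}^\infty\psi_{\e,\theta}(v)\,dv\,du,
\]
this proves (a).

For (b), put $W(x)=\e^dw_{\e,\theta}(\e(x-n\theta))$. By \eqref{eq:local}, the density of $Z$ is within $O(\e^m)$ of $\sum_kW(k)\rho_k$ in $L^1$. At a given $x$, replace $W$ by its Taylor polynomial of degree $m-1$ about $x$. Lemma~\ref{lem:noise}(a), together with its special case $\sum_k\rho_k=1$, gives
\[
\Bigl|\sum_kW(k)\rho_k(x)-(W*\rho)(x)\Bigr|\le C\e^{d+m}\bigl(1+\e|x-n\theta|\bigr)^{-m}.
\]
The right side has integral $O(\e^m)$. Hence $Y=\e(Z-n\theta)$ has density $\tilde w_{\e,\theta}$, up to $O(\e^m)$ in $L^1$.

Now $\e(f(Z)-n\mu(\theta))=\ip gY-b(\theta+\e Y)$. To the same accuracy, $f(Z)$ therefore has density $\Psi(t)=\e\psi_{\e,\theta}(\e(t-n\mu(\theta)))$, and $\tau$ has density
\[
a\sum_j(\Psi*\beta_a)(ja)\,\beta_a(\,\cdot-ja).
\]
The same Taylor argument, now with Lemma~\ref{lem:spline}, shows that this is $\Psi*\tilde\beta$ up to $O(\e^m)$ in $L^1$. This proves (b).

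For (c), the negative part of $\tilde w_{\e,\theta}$ has mass $O(\e^m)$, because $\tilde w_{\e,\theta}$ is that close to a probability density. The integral of $|\tilde w_{\e,\theta}|$ over $|y|\ge c/\e$ is also $O(\e^m)$. On the rest of the space the two indicators are ordered.
\end{proof}

We now choose the correction term by term, in the manner of Welch \cite{welch}.

\begin{lemma}\label{lem:calibrate}
For every smooth function $M$ on $\Theta$ there are smooth functions $b_0=z\sigma,b_1,\dots,b_d$ on $\Theta$ with the following property. If a correction $b$ agrees with $b^\circ=\sum_j\e^jb_j$ on a neighborhood of a compact set, then on that set
\[
G_b(\e,\theta,0)=\alpha-M(\theta)\e^d+O(\e^m).
\]
\end{lemma}

\begin{proof}
Expand $G_b(\e,\theta,0)=\sum_{j=0}^d\e^jG_j(\theta)+O(\e^m)$. By Lemma~\ref{lem:G}(c), $G_j(\theta)$ depends only on the correction near $\theta$. Using cutoffs, we can thus define smooth functions $G_j$ on $\Theta$ from any smooth $b_0,\dots,b_d$ on $\Theta$. The choice $b_0=z\sigma$ gives $G_0=\alpha$.

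Let $b'$ be smooth with compact support. The proof of Lemma~\ref{lem:G}(a) shows that $G_{b+\lambda b'}(\e,\theta,0)$ is jointly smooth in $(\e,\lambda)$. Its $\lambda$-derivative at $(0,0)$ is $-\varphi(z)b'(\theta)/\sigma(\theta)$. Taking $\lambda=\e^j$ with $j\ge1$, we see that
\[
G_j=-\varphi(z)\,b_j/\sigma+(\text{a smooth function determined by }b_0,\dots,b_{j-1}).
\]
We can therefore solve $G_1=\dots=G_{d-1}=0$ and $G_d=-M$ in succession.
\end{proof}

\section{Rounding}\label{sec:round}

About $n^{(d-1)/2}$ typical samples have a score distribution that straddles a given threshold. We must fix all the scores so that the total error is that of a bounded number of samples, for every threshold and every distribution. Rounding that is nearly invisible to binomial weights was studied by G\"unt\"urk and Li \cite{gl}. Here the rounded sets must also be nested, so we need an ordering theorem.

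The first lemma uses the method of Beck and Fiala \cite{bf}. The second is a form of Banaszczyk's Steinitz lemma for nuclear spaces \cite{banaszczyk}, and the idea of its proof is his. We include both proofs.

\begin{lemma}\label{lem:round}
Suppose that each of finitely many items has a probability distribution on a finite set of options, and that each option carries a vector in $[-1,1]^{\mathbb N}$. One can choose an option of positive probability for each item so that, for every $l\ge1$, the $l$th coordinate of the sum of the chosen vectors is within $2l$ of its expectation.
\end{lemma}

\begin{proof}
Call an item undecided if its distribution is not a point mass. Suppose that $N\ge1$ items are undecided. The perturbations of their distributions that preserve total masses and do not enlarge supports form a space of dimension at least $N$. Some nonzero perturbation therefore preserves the first $N-1$ coordinates of the expected sum. Follow it until another probability vanishes, and repeat. Coordinate $l$ does not change while more than $l$ items are undecided. Afterwards at most $l$ of its terms change, each by at most $2$.
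\end{proof}

\begin{lemma}\label{lem:steinitz}
Vectors $u_1,\dots,u_N\in[-1,1]^{\mathbb N}$ with average $\bar u$ can be reordered so that
\[
\Bigl|\sum_{i\le j}(u_i-\bar u)_l\Bigr|\le48\,l^3\qquad\text{for all }j\text{ and }l.
\]
\end{lemma}

\begin{proof}
There are finitely many orderings, so it suffices to treat finitely many coordinates. Put $(v_i)_l=l^{-3}(u_i-\bar u)_l/2$ and $E=\{v:\sum_ll^2v_l^2\le81\}$. Since $4\sum_ll^{-2}<9$, Lemma~\ref{lem:round} gives the following property.
\begin{quote}
$(*)$ Each $v_i$ lies in $E/3$. For each index set $I$, every point of $\sum_{i\in I}[0,1]v_i$ differs from some $\sum_{i\in I'}v_i$, $I'\subseteq I$, by an element of $E/3$.
\end{quote}
For a centered ellipsoid $E$ with support function $h_E$, let $V(E)=\sum_jh_E(\nu_j)^2$, where $(\nu_j)$ is any orthonormal basis. This is the sum of the squared semiaxes.

We claim that if $(*)$ holds, and both $x$ and $x+\sum_iv_i$ lie in $E$, then some ordering has $|x+\sum_{i\le j}v_i|^2\le4V(E)$ for all $j$. We use induction on $N$ plus the dimension. The cases $N\le1$ and dimension zero are clear. Let $\mathcal Z=x+\sum_i[0,1]v_i$.

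If $\mathcal Z$ meets $E/3$, then $(*)$ gives a set $I$ with $x+\sum_{i\in I}v_i\in\frac23E$. By adding or removing one index if necessary, we make $I$ nonempty and proper while keeping this point in $E$. Apply the induction hypothesis to $I$ and then to its complement.

Otherwise $0\notin\mathcal Z$, so there is a unit vector $\nu$ with $\ip\nu\cdot>0$ on $\mathcal Z$. The set $\mathcal Z$ is symmetric about $x+\frac12\sum_iv_i\in E$. Hence $0<\ip\nu\cdot\le2h_E(\nu)$ on $\mathcal Z$, which contains every partial sum of every ordering. Orthogonal projection onto $\nu^\perp$ preserves the hypotheses and lowers $V(E)$ by exactly $h_E(\nu)^2$. The induction hypothesis and Pythagoras' theorem prove the claim.

Finally take $x=0$. Our ellipsoid has $V(E)\le81\pi^2/6<144$, so every partial sum of the $v_i$ has norm at most $24$.
\end{proof}

For a smooth function $w$ on $\R^d$, put $\|w\|=\max_{|\gamma|\le5d}\sup_y(1+|y|)^m|\partial^\gamma w(y)|$.

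\begin{proposition}\label{prop:derandom}
There is a constant $C_0$, depending only on $S$, with the following property. For each correction and all large $n$, one can choose an allowed value $t_k$ for every $k\in\Omega$ so that
\[
\Bigl|\sum_{k\in\Omega}w(\e(k-x_0))\bigl(\one\{t_k>t\}-P[\tau>t\mid k]\bigr)\Bigr|\le C_0\|w\|
\]
for all $t\in\R$, all $x_0\in\R^d$ and all smooth $w$.
\end{proposition}

\begin{proof}
Partition $\R^d$ into unit cubes $\mathcal Q$, and treat separately the samples with $\e k\in\mathcal Q$. Let $\omega_1,\omega_2,\dots$ be the real trigonometric basis of period $2$ in each variable, listed by increasing frequency and normalized so that $\sup|\omega_l|=1$. The frequency of $\omega_l$ has order $l^{1/d}$.

Multiply $w(\,\cdot-\e x_0)$ by a smooth cutoff that equals one on $\mathcal Q$ and is supported inside the concentric cube of side $2$. Expanding in a Fourier series, we find that on $\mathcal Q$ the function equals $\sum_l\lambda_l\omega_l$, with
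\[
|\lambda_l|\le C\,l^{-5}\|w\|\bigl(1+\operatorname{dist}(\mathcal Q,\e x_0)\bigr)^{-m}.
\]
Since $m>d$, the quantities $l^3|\lambda_l|$ sum over $l$ and $\mathcal Q$ to at most $C\|w\|$. It is therefore enough to achieve, in each cube and for all $l$ and $t$,
\begin{equation}\label{eq:cube}
\Bigl|\sum_k\omega_l(\e k)\bigl(\one\{t_k>t\}-P[\tau>t\mid k]\bigr)\Bigr|\le Cl^3.
\end{equation}
Let $\pi_j(t)=P[ja+\xi>t]$, where $\xi\sim\beta_a$. We first choose an integer $j(k)$ for each $k$ and then choose $t_k$. The difference in \eqref{eq:cube} splits as
\begin{equation}\label{eq:split}
\sum_j\pi_j(t)\bigl(\one\{j(k)=j\}-p_{kj}\bigr)+\bigl(\one\{t_k>t\}-\pi_{j(k)}(t)\bigr).
\end{equation}

\emph{Choice of $j(k)$.} Divide the samples in the cube into classes according to $i=\lfloor f(k)/a\rfloor$. By Lemma~\ref{lem:allowed}, in class $i$ we have $p_{kj}=0$ unless $j$ lies in $I_i=\{j:|j-i|\le R_1/a+1\}$. Let $A=|I_i|$, a constant. Apply Lemma~\ref{lem:round} within each class. Option $j$ of sample $k$ has probability $p_{kj}$ and carries the vector with entries $\omega_l(\e k)\one\{j=j'\}$, indexed by $(l,j')\in\mathbb N\times I_i$ in lexicographic order. We obtain $j(k)$ with $p_{k,j(k)}>0$ and
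\[
\Bigl|\sum_{k\text{ in class }i}\omega_l(\e k)\bigl(\one\{j(k)=j\}-p_{kj}\bigr)\Bigr|\le2Al\qquad(j\in I_i).
\]
The first term of \eqref{eq:split} vanishes throughout class $i$ if the values $\pi_j(t)$, $j\in I_i$, are all $0$ or all $1$. For a given $t$ this fails for at most $A+m$ classes. So the first term contributes at most $2A^2(A+m)l$ to \eqref{eq:cube}.

\emph{Choice of $t_k$.} Fix $j$, and suppose that $N$ samples in the cube have $j(k)=j$. Order them by applying Lemma~\ref{lem:steinitz} to the vectors $(\omega_l(\e k))_l$. Give the $i$th of them the value $t_k\in(ja,(j+m)a)$ defined by $\pi_j(t_k)=(i-\frac12)/N$. This value is allowed. For every $t$, the samples with $t_k>t$ form an initial segment whose length is within $\frac12$ of $N\pi_j(t)$. This group therefore contributes at most $48l^3+\frac12$ through the second term of \eqref{eq:split}. It contributes nothing unless $ja<t<(j+m)a$, which holds for at most $m$ values of $j$. This proves \eqref{eq:cube}.
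\end{proof}

\section{Monotone Orders}

We can now match Theorem~\ref{thm:lower}.

\begin{theorem}\label{thm:main}
There are monotone total orders $T=T_n$ whose conditionally optimal bounds have the following property. For every compact $\K\subset\Theta$ there is a constant $C$ such that, for all $n$,
\begin{enumerate}
\item[(i)] $\alpha-Cn^{-(m-1)/2}\le\err_{B_T^*}(\theta)\le\alpha$ for all $\theta\in\K$;
\item[(ii)] $\bigl|B_T^*(k)-\mu(k/n)+z\sigma(k/n)/\sqrt n\bigr|\le C/n$ whenever $k/n\in\K$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose a smooth function $M$ on $\Theta$ with $M(\theta)\ge C_0\|\varphi_\theta\|+2$, and let $b^\circ$ be given by Lemma~\ref{lem:calibrate}. Choose a constant $\Lambda>|z|S_d+1$ with $S_d^2/(\Lambda-1)^2\le\alpha/2$.

\emph{Construction for fixed $\delta$.} Let $\chi:\R^d\to[0,1]$ be smooth, equal to one on $\Theta_{3\delta}$ and to zero outside $\Theta_{2\delta}$. We use the correction
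\[
b=\chi b^\circ+(1-\chi)\Lambda .
\]
Take the values $t_k$ from Proposition~\ref{prop:derandom} and put $B(k)=t_k/n$. The claims in this step and the next hold for all $n$ beyond some $n(\delta)$.

By Lemma~\ref{lem:allowed}, $B$ is strictly increasing in the coordinatewise order and $|nB-f|\le R_1$. By \eqref{eq:local}, Proposition~\ref{prop:derandom} and Lemma~\ref{lem:G}(b), for $\theta\in\Theta_\delta$ and all $s$,
\begin{equation}\label{eq:approx}
\bigl|P_\theta[B>\mu(\theta)+s\e]-G_b(\e,\theta,s)\bigr|\le C_0\|w_{\e,\theta}\|\e^d+O(\e^m)\le(M(\theta)-1)\e^d .
\end{equation}

\emph{Validity.} First let $\theta\in\Theta_\delta$. On $\Theta_{\delta/2}$ we have $b^\circ\le\Lambda$, and hence $b\ge b^\circ$. Compare $b$ with a correction that equals $b^\circ$ on $\Theta_{\delta/2}$. Lemmas~\ref{lem:G}(c) and~\ref{lem:calibrate}, with \eqref{eq:approx}, give
\[
\err_B(\theta)\le\alpha-M(\theta)\e^d+(M(\theta)-1)\e^d+O(\e^m)\le\alpha .
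\]
Next let $\theta\in\overline\Theta\setminus\Theta_\delta$. Some mass is less than $\delta$, so by Hoeffding's inequality $K/n\in\Theta_{2\delta}$ has probability at most $e^{-2n\delta^2}\le\alpha/2$. Outside that event $b(K/n)=\Lambda$, and an error requires $\ip gK-n\mu(\theta)>(\Lambda-1)\sqrt n$. By Chebyshev's inequality this has probability at most $\alpha/2$. Thus $B$ is valid.

\emph{The order.} Let $\delta=\delta_n$ tend to zero so slowly that $n\ge n(\delta_n)$ for all large $n$. Order the samples by increasing $B$, breaking ties arbitrarily. The resulting order $T$ is monotone, and $B\le B_T^*$ by Proposition~\ref{prop:buehler}. For the finitely many remaining $n$, use any monotone order.

Given a compact subset of $\Theta$, fix a correction $b'$ that equals $b^\circ$ on a compact neighborhood of it. For large $n$, $b$ also equals $b^\circ$ there. The function $M$ and the constant in Lemma~\ref{lem:G}(c) do not depend on $\delta$. So \eqref{eq:approx} gives, uniformly on the compact set and in $s$,
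\begin{equation}\label{eq:approx2}
P_\theta[B>\mu(\theta)+s\e]=G_{b'}(\e,\theta,s)+O(\e^d).
\end{equation}
Taking $s=0$ yields $\err_B\ge\alpha-C\e^d$. Since $\err_B\le\err_{B_T^*}\le\alpha$, this proves (i).

The estimate (ii) holds for $B$, because $|nB-f|\le R_1$ and $b_0=z\sigma$. It remains to bound $B_T^*-B$ from above. For $k/n\in\K$ and large $n$, the value $t=B(k)$ lies in a fixed compact subinterval of $(0,S_d)$. For any constant $A$ and large $n$, we can therefore pick $\theta$ with $\mu(\theta)=t+A\e^m$ in a compact set that does not depend on $A$. By Lemma~\ref{lem:G}(a), $\partial_sG_{b'}\le-c$ near $\e=s=0$. Thus \eqref{eq:approx2} with $s=-A\e^d$ gives
\[
P_\theta[\Omega(k,T)]\ge P_\theta[B>t]\ge\alpha-C\e^d+cA\e^d .
\]
For $A>C/c$ this exceeds $\alpha$, so $B_T^*(k)\le B(k)+A\e^m$. This proves (ii).
\end{proof}

The restriction to compact subsets of $\Theta$ cannot simply be dropped. On an edge of the simplex the problem is binomial, and the proof of Theorem~\ref{thm:lower} with $d=1$ forces excess coverage of order $n^{-1/2}$.

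\section{Near-Optimality}

A small excess coverage is useful only if it comes with a high bound. We show that the order of Theorem~\ref{thm:main} nearly does what no order does exactly: it maximizes the probability of exceeding every false value of the mean. The proof is a Neyman--Pearson comparison of the kind used by Pfanzagl \cite{pfanzagl} for non-lattice models.

\begin{theorem}\label{thm:accurate}
Let $T$ be as in Theorem~\ref{thm:main}, and let $\K\subset U\subseteq\Theta$ with $\K$ compact and $U$ open. There are $C,c>0$ with the following property. Let $B'$ be any statistic of the $n$ observations, possibly randomized, with $\err_{B'}\le\alpha$ on $U$. Then for all $\theta\in\K$ and $t\le\mu=\mu(\theta)$,
\begin{equation}\label{eq:uma}
P_\theta[B'>t]\le P_\theta[B_T^*>t]+\frac Cn\,e^{-cn(\mu-t)^2}.
\end{equation}
Consequently the expected shortfalls satisfy
\[
E_\theta(\mu-B_T^*)^+\le E_\theta(\mu-B')^++Cn^{-3/2}.
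\]
\end{theorem}

\begin{proof}
Write $B=B_T^*$. We may assume that $n$ is large and, since $B\ge0$, that $t\ge0$. Choose $r>0$ so that the closed $2r$-neighborhood of $\K$ lies in $U$. If $\mu-t$ exceeds a fixed positive constant, then $P_\theta[B\le t]\le Ce^{-cn}$ by Theorem~\ref{thm:main}(ii) and Hoeffding's inequality. This implies \eqref{eq:uma}, so we may assume that $\mu-t$ is small.

Multiply the masses of $\theta$ by $e^{-\lambda S_j}$ and normalize, choosing $\lambda\ge0$ so that the resulting distribution $\theta'$ has mean $t$. Then $|\theta'-\theta|\le r/2$, and $\lambda$ lies between two constant multiples of $\mu-t$. Put
\[
Y=\e(K-n\theta'),\qquad D=\ip gK-nt-z\sigma(\theta')\sqrt n .
\]
The likelihood ratio of $\theta$ to $\theta'$ is $L=\ell e^{\lambda D}$, where
\[
\ell=\exp\bigl(\lambda z\sigma(\theta')\sqrt n-n\log E_{\theta'}e^{\lambda(X-t)}\bigr)\le Ce^{-cn\lambda^2}.
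\]
With $\Delta=\one\{B'>t\}-\one\{B>t\}$ we have
\[
E_\theta\Delta=\ell\,E_{\theta'}\Delta+E_{\theta'}[(L-\ell)\Delta].
\]
The first term is at most $C\ell\e^d\le C\ell/n$, by Theorem~\ref{thm:main}(i) at $\theta'$.

In the second term, the event $|K/n-\theta|>r$ contributes at most $Ce^{-cn}$, by Hoeffding's inequality under both distributions. Off that event, Theorem~\ref{thm:main}(ii) gives $n(B-t)=D+O(1+|Y|)$. Hence $(L-\ell)\Delta\le0$ unless $|D|\le C(1+|Y|)$, and in that case
\[
|L-\ell|\le C\ell\lambda(1+|Y|)e^{C|Y|}.
\]
For an integer $i\ge1$, at most $Ci(i\sqrt n)^{d-1}$ samples have $|Y|<i$ and $|D|\le C(1+i)$: once $k_2,\dots,k_d$ are fixed, there are $O(i)$ choices for $k_1$. By the upper bound in Lemma~\ref{lem:local}, these samples contribute at most
\[
C\ell\lambda\e\sum_{i\ge1}i^{d+1}e^{Ci-c(i-1)^2}\le C\ell\lambda\e\le\frac Cn\,e^{-cn\lambda^2}.
\]
This proves \eqref{eq:uma}. Integrating over $t<\mu$ gives the statement about shortfalls.
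\end{proof}

At the usual levels the expected shortfall has order $n^{-1/2}$, so $n^{-3/2}$ is the scale of the gain from one additional observation. For $m=3$, no monotone bound improves the factor $1/n$ in \eqref{eq:uma} on an open set. To see this, take $t=\mu$, let $B'$ equal $+\infty$ with probability $\alpha$ and $-\infty$ otherwise, and apply Theorem~\ref{thm:lower} to any valid monotone bound. Note also that Theorems~\ref{thm:main}(i) and~\ref{thm:accurate} pass to every valid bound that dominates $B_T^*$, and in particular to every admissible one that does.

\subsection{Comparison with Gaffke's bound}

For observations $x_1,\dots,x_n$, Gaffke's bound $B_{\mathrm G}$ is the $\alpha$-quantile of $\sum_{i=0}^nx_iV_i$, where $x_0=0$ and $(V_0,\dots,V_n)$ is uniform on the simplex. Vlassis and Thomas \cite{vt} proved that it is valid.

\begin{proposition}\label{prop:gaffke}
For every compact $\K\subset\Theta$ there is $c>0$ such that, for all large $n$ and all $\theta\in\K$,
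\[
\err_{B_{\mathrm G}}(\theta)\le\alpha-cn^{-1/2},\qquad
E_\theta(\mu-B_{\mathrm G})^+\ge E_\theta(\mu-B_T^*)^++c/n .
\]
\end{proposition}

\begin{proof}
Let $\mu_3$ denote the third central moment. With independent standard exponential variables $\mathcal E_i$, we have $P[\sum_ix_iV_i\le t]=P[\sum_i(x_i-t)\mathcal E_i\le0]$. Suppose that $k/n$ lies in a compact subset of $\Theta$, evaluate $\mu,\sigma,\mu_3$ at $k/n$, and put $t=\mu-u\e$ with $u$ bounded. The last sum has mean $u\sqrt n-t$, variance $n\sigma^2+O(1)$ and third cumulant $2n\mu_3+O(\sqrt n)$. A fixed fraction of its coefficients are bounded away from zero, so the Edgeworth expansion \cite[Ch.~VI]{petrov} applies. It gives the probability as
\[
\Phi(v)-\e\,\frac{\mu_3}{3\sigma^3}(v^2-1)\varphi(v)+O(\e^2),\qquad v=\frac{\e\mu-u}{\sigma}.
\]
Setting this equal to $\alpha$ yields
\[
B_{\mathrm G}(k)=(\mu-\e z\sigma-\e^2q)(k/n)+O(\e^3),\qquad q=\mu-\frac{(z^2-1)\mu_3}{3\sigma^2}.
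\]

Now evaluate all moments at $\theta$, and fix $\gamma\ge0$. Let $\Pi=\sum_i[-\frac12,\frac12]v_i$ for the basis of Lemma~\ref{lem:basis}. Its translates by $\Z^d$ tile $\R^d$, and $|\ip g\cdot|\le S_1/2$ on $\Pi$. By \eqref{eq:local} and the midpoint rule, $P_\theta[k]$ equals the integral of $w_{\e,\theta}$ over $\e(k-n\theta+\Pi)$, with errors that sum to $O(\e^2)$. Discard the samples with $\e|k-n\theta|>\log n$, and expand $B_{\mathrm G}$ about $\theta$ on the rest. This gives
\[
\err_{B_{\mathrm G}+\gamma/n}(\theta)\le\int w_{\e,\theta}(y)\,
\one\bigl\{\ip{g-\e z\nabla\sigma}y>z\sigma+\e(q-\gamma-S_1/2)\bigr\}\,dy+o(\e).
\]
Under $\varphi_\theta$, the covariance of $\ip gy$ and $\ip{\nabla\sigma}y$ is $\mu_3/(2\sigma)$. The linear form in the indicator therefore has standard deviation $\sigma-\e z\mu_3/(2\sigma^2)+O(\e^2)$. The first Edgeworth term of $w_{\e,\theta}$ adds $\e\mu_3(z^2-1)\varphi(z)/(6\sigma^3)+O(\e^2)$ to the integral. Collecting terms,
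\[
\err_{B_{\mathrm G}+\gamma/n}(\theta)\le\alpha-\e\,\frac{\varphi(z)}\sigma\Bigl(\mu+\frac{\mu_3}{2\sigma^2}-\frac{S_1}2-\gamma\Bigr)+o(\e).
\]
By the Cauchy--Schwarz inequality, $\sigma^4=(E[X(X-\mu)])^2\le\mu\,E[X(X-\mu)^2]$. Hence
\[
2\mu+\frac{\mu_3}{\sigma^2}=\mu+\frac{E[X(X-\mu)^2]}{\sigma^2}\ge\frac{E[X^2]}\mu>S_1,
\]
where the last inequality is strict because $S_2$ has positive mass.

Taking $\gamma=0$ proves the first claim. For a small $\gamma>0$ and large $n$, the statistic $B'=B_{\mathrm G}+\gamma/n$ has error probability at most $\alpha$ on a neighborhood of $\K$. The expected shortfall of $B_{\mathrm G}$ then exceeds that of $B'$ by at least $(1-\alpha)\gamma/n$. Theorem~\ref{thm:accurate} gives the second claim.
\end{proof}

\section{Other Parameters}\label{sec:other}

Consider finitely many independent samples of sizes $a_in$, where the $a_i$ are fixed positive integers. Sample $i$ comes from a known support with $m_i\ge2$ points. Put $d=\sum_i(m_i-1)$, assume that $d\ge2$, and let $m=d+1$. Let $K$ list the cumulative counts of all the samples, and put $\theta=E[K]/n$. The sets $\Theta$ and $\Theta_\delta$ are defined by the same conditions on the masses as before.

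\begin{theorem}\label{thm:several}
Theorems~\ref{thm:lower}, \ref{thm:main} and~\ref{thm:accurate} hold for the sum $\mu(\theta)$ of the population means, where $\sigma^2(\theta)/n$ is the variance of the sum of the sample means.
\end{theorem}

\begin{proof}
Shift each support to start at zero. Let $X$ be the sum over $i$ of the average of $a_i$ draws from population $i$. Then $\mu(\theta)=\ip g\theta$ for a vector $g$ with positive entries, and $\ip gK$ is a sum of $n$ independent copies of $X$. Stirling's formula, applied to each multinomial factor, gives Lemma~\ref{lem:local}. Exponential tilting by $X$ tilts each population separately, and so stays within the model. The proofs use nothing else about the model, once $S_d$ is replaced by the largest value of $X$.
\end{proof}

Negating one support turns a sum into a difference. For the difference of two independent proportions with sample sizes in a fixed ratio, the optimal excess coverage is therefore of exact order $1/n$. The same holds for paired proportions, which correspond to $S=\{-1,0,1\}$.

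If monotonicity is not required, the parameter need not be linear. The next theorem covers the relative risk, the odds ratio, and Buehler's original problem of a product of binomial parameters \cite{buehler}.

\begin{theorem}
In the same model, let $\zeta:\overline\Theta\to[-\infty,\infty]$ be finite and smooth on $\Theta$, with nonvanishing gradient there. Let $\sigma_\zeta^2(\theta)$ be the variance of $\ip{\nabla\zeta(\theta)}y$ under $\varphi_\theta$. For every compact $\K\subset\Theta$ and all large $n$, there is a nonrandomized bound on $\zeta$, valid on $\overline\Theta$, that satisfies (i) and (ii) of Theorem~\ref{thm:main} on $\K$ with $\zeta,\sigma_\zeta$ in place of $\mu,\sigma$. No bounds that satisfy \eqref{eq:power} for $\zeta$ attain a better rate on an open set.
\end{theorem}

\begin{proof}
The lower bound is the first paragraph of the proof of Theorem~\ref{thm:lower}, with $\theta_0$ moved along $\nabla\zeta$.

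For the construction, choose $\delta$ with $\K\subseteq\Theta_{3\delta}$, and extend $\zeta$ from $\Theta_{\delta/2}$ to a smooth function of compact support. In Definition~\ref{def:score} take $\rho_k=\beta_1^{\otimes d}(\,\cdot-k)$, $a=1$ and $f(x)=n\zeta(x/n)-\sqrt n\,b(x/n)$. For large $n$, allowed values are again within a constant of $f(k)$, and this constant does not depend on $b$. That is all Proposition~\ref{prop:derandom} requires.

In the definition of $G_b$, replace $\ip gy$ by
\[
\frac{\zeta(\theta+\e y)-\zeta(\theta)}\e=\int_0^1\ip{\nabla\zeta(\theta+u\e y)}y\,du .
\]
Cover $\Theta_\delta$ by finitely many small balls. For $\theta$ in one of them, alter $\zeta$ outside a slightly larger ball so that it is affine far away and its gradient stays close to a fixed nonzero vector. This changes $G_b$ and the distribution of $\tau$ by $O(\e^m)$. The change of variables in Lemma~\ref{lem:G} now applies, using a coordinate in which that vector is nonzero. Hence Lemmas~\ref{lem:G}(b) and~\ref{lem:calibrate} hold on $\Theta_\delta$, with $\sigma_\zeta$ in place of $\sigma$.

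Take $M$ to be a large constant, and take a correction that equals $b^\circ$ near $\Theta_\delta$. As in \eqref{eq:approx},
\[
\alpha-2M\e^d\le P_\theta[t_K>n\zeta(\theta)]\le\alpha\qquad(\theta\in\Theta_\delta).
\]
Put $B(k)=t_k/n$ if $k/n\in\Theta_{2\delta}$, and $B(k)=-\infty$ otherwise. This truncation can only lower the error probability, and on $\K$ it lowers it by an exponentially small amount. Outside $\Theta_\delta$ the error probability is at most $e^{-2n\delta^2}\le\alpha$. Finally, (ii) holds because $t_k=f(k)+O(1)$.
\end{proof}

\appendix

\section{Supporting Probabilistic Results}

Let $\varphi_\theta$ be the centered Gaussian density with the covariance of $\e(K-n\theta)$. The following lemma is the local Edgeworth expansion \cite[\S22]{br} for the multinomial distribution. We derive the uniform version that we need.

\begin{lemma}\label{lem:local}
There are polynomials $Q_j(\theta,y)$ in $y$, with coefficients smooth in $\theta\in\Theta$, such that
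\[
w_{\e,\theta}(y)=\varphi_\theta(y)\Bigl(1+\sum_{j=1}^d\e^jQ_j(\theta,y)\Bigr)
\]
satisfies \eqref{eq:local}. If $\theta$ and $k/n$ both lie in a fixed compact subset of $\Theta$, and $y=\e(k-n\theta)$, then
\[
c\,\e^de^{-C|y|^2}\le P_\theta[k]\le C\e^de^{-c|y|^2}.
\]
\end{lemma}

\begin{proof}
Let $p_0,\dots,p_d$ be the masses of $\theta$, and let $\hat p_0,\dots,\hat p_d$ be those of $k/n$. Then $\hat p_i=p_i+\e y_i'$, where $y'$ is a linear function of $y$ with $\sum_iy_i'=0$. Stirling's formula gives
\[
P_\theta[k]=(2\pi n)^{-d/2}\prod_i\hat p_i^{-1/2}\,
\exp\Bigl(-n\sum_i\hat p_i\log\frac{\hat p_i}{p_i}+\eta(n)-\sum_i\eta(n\hat p_i)\Bigr),
\]
where $\eta(N)=O(1/N)$ has an asymptotic expansion in powers of $1/N$. On a compact set the relative entropy lies between two constant multiples of $|k/n-\theta|^2$. This proves the two-sided bound.

For $|y|\le n^{1/10}$, Taylor's theorem in $\e$ gives
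\[
\log\frac{P_\theta[k]}{\e^d\varphi_\theta(y)}=\sum_{j=1}^d\e^j\tilde Q_j(\theta,y)+O\bigl(\e^m(1+|y|)^{m+2}\bigr),
\]
where $\tilde Q_j$ has degree at most $j+2$ in $y$ and smooth coefficients. In this range $\e|y|^3\to0$, so we may exponentiate. We obtain
\[
P_\theta[k]=\e^dw_{\e,\theta}(y)+O\bigl(\e^{d+m}(1+|y|)^{3m}\varphi_\theta(y)\bigr),
\]
and these errors sum to $O(\e^m)$. In the range $|y|>n^{1/10}$, both terms of \eqref{eq:local} have total mass smaller than every power of $\e$, by Hoeffding's inequality and Gaussian decay. Since such an expansion is unique, $Q_1$ is the usual first Edgeworth polynomial.
\end{proof}

\end{document}
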